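# Sample-Efficient Reinforcement Learning Is Inherently Sequential for Linearly Realizable MDPs with State Revisiting

Claude

*Autonomous unpublished manuscript*

## Abstract

When the optimal Q-function is linear in $d$ known features and has a sub-optimality gap, polynomially many samples suffice to learn a good policy, provided that the learner can return to states it has already seen. State revisiting thus appears to be an adequate substitute for a generative model. The known algorithms, however, must repeatedly wait for the outcome of one revisit before choosing the next.

This paper shows that the waiting is unavoidable. We let the learner run polynomially many paths in parallel, with arbitrary policies and from any previously visited states. For horizons $H$ that are at least polylogarithmic in $d$, we prove that $\widetilde\Theta(dH)$ such rounds are necessary and sufficient, whereas $H$ rounds suffice with a generative model. The lower bound holds with a single initial state and fully known features. One version has deterministic transitions, noisy rewards and a constant gap. Another has only two actions and a gap of nearly $H$.

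## 1 Introduction

Simulators for reinforcement learning (RL) are easy to replicate, and a saved state can be loaded on many machines at once. Training time then depends on how much of the sampling must be done in sequence. We determine this quantity for Markov decision processes (MDPs) with a linearly realizable optimal Q-function $Q^\star$.

### 1.1 Linear $Q^\star$ and sampling protocols

Suppose that every sub-optimal action loses at least $\Delta_{\mathsf{gap}}$. The sample complexity then depends on how the MDP is accessed.

- *Online RL.* If all trajectories start at the first step, $2^{\Omega(\min\{d,H\})}$ samples can be necessary (Wang et al., 2021b).
- *Generative model.* If any state can be queried, polynomially many samples suffice (Du et al., 2020a).
- *State revisiting.* Li et al. (2021) showed that it is enough to restart from states already seen. Their algorithm makes $\widetilde O(d^2H^5/\Delta_{\mathsf{gap}}^2)$ revisits, each chosen after the preceding path has ended.

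### 1.2 Can revisiting be done in parallel?

With a generative model, the learner selects a spanning set of state-action pairs for every step and evaluates these sets backwards. This takes $H$ rounds in any dimension.

With revisiting, the spanning sets must first be found. A natural plan is to collect them in a forward sweep and evaluate them in a backward sweep. The difficulty is that the backward sweep improves the policy, and the improved policy may reach unfamiliar features. Li et al. (2021) observe a related feature of their algorithm: its mistakes need not be confined to an initial phase. One might still hope that enough parallel paths would uncover many new directions in each round, as they do in linear MDPs (Huang et al., 2022).

### 1.3 Our contributions

- *A lower bound on the number of rounds.* A learner with $T$ samples needs $\Omega(dH/\log^3T)$ rounds, even if transitions are deterministic and the gap is constant. With two actions and stochastic transitions, the same bound holds with a larger power of the logarithm.
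- *A matching upper bound.* A batched core-set method uses $O(dH\log(dH/\Delta_{\mathsf{gap}}))$ rounds and polynomially many samples. Parallelism therefore removes the polynomial dependence on the gap, but one factor of $d$ and one of $H$ remain.
- *A separation from the generative model.* For polylogarithmic horizons, a generative model needs polylogarithmically many rounds, while revisiting needs $d^{1-o(1)}$.

## 2 Model and assumptions

### 2.1 Basics of Markov decision processes

We consider an MDP with finite state space $\mathcal S$, finite action space $\mathcal A$, horizon $H$ and a fixed initial state $s_1$. Rewards lie in $[0,1]$ and may be random. A *sample* at $(s,a)$ and step $h$ consists of a reward and a next state.

A policy $\pi$ assigns an action to each state and step, and $V_h^\pi$ denotes its value function. The optimal value and Q-functions are $V_h^\star$ and $Q_h^\star$. We call $\pi$ *$\varepsilon$-optimal* if $V_1^\star(s_1)-V_1^\pi(s_1)\le\varepsilon$. We write $[n]=\{1,\dots,n\}$.

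### 2.2 Key assumptions

We use the realizability assumption and normalization of Li et al. (2021).

**Assumption 1.** There are known maps $\varphi_h:\mathcal S\times\mathcal A\to\mathbb R^d$ and unknown vectors $\theta_h^\star$ such that, for all $(s,a,h)$,
$$Q_h^\star(s,a)=\langle\varphi_h(s,a),\theta_h^\star\rangle,\qquad \|\varphi_h(s,a)\|_2\le1,\qquad\|\theta_h^\star\|_2\le 2H\sqrt d .$$

The *sub-optimality gap* $\Delta_{\mathsf{gap}}$ is the smallest positive value of $V_h^\star(s)-Q_h^\star(s,a)$ over all $(s,a,h)$. As in their work, several actions may be optimal. Both conditions apply to every state, reachable or not.

### 2.3 RL under rounds of state revisiting

In each *round*, the learner launches a finite collection of paths, chosen using all earlier observations.

- Each path starts at $s_1$, or at a state and step visited in an earlier round, and runs to step $H$.
- Each path has its own action rule, which may be randomized and may depend on that path's history.
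- The learner receives all the paths when the round ends.

After at most $B$ rounds and at most $T$ samples in total, the learner outputs a policy. Computation and memory are unrestricted. With one path per round, this is the protocol of Li et al. (2021), with the whole run viewed as one episode. Under a *generative model*, paths may start at any state and step.

## 3 Algorithm and main results

### 3.1 Algorithm

We first describe the algorithm that the lower bound will match. It is a batched form of the core-set and rollout methods of Du et al. (2019, 2020b) and Yin et al. (2022).

Given $0<\Delta\le\min\{\Delta_{\mathsf{gap}},H\}$, an accuracy $\varepsilon\in(0,H]$ and $\delta\in(0,1)$, set
$$\lambda=\frac{\Delta^2}{64dH^2},\qquad J=\Big\lceil 2d\log_2\frac4\lambda\Big\rceil,\qquad \bar B=2HJ+1,$$
$$\zeta=\frac{\Delta}{5\sqrt J},\qquad m=\Big\lceil\max\Big\{\frac{H^2}{\zeta^2},\frac H\varepsilon\Big\}\log\frac{2\bar B}\delta\Big\rceil .$$

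For each step $h$, keep a list $\mathcal C_h$ of features with labels, initially empty, and let
$$\Lambda_h=\lambda I+\sum_{(\varphi,y)\in\mathcal C_h}\varphi\varphi^\top,\qquad \widehat\theta_h=\Lambda_h^{-1}\sum_{(\varphi,y)\in\mathcal C_h}y\varphi .$$
A pair $(s,a)$ is *covered* at step $h$ if $\varphi_h(s,a)^\top\Lambda_h^{-1}\varphi_h(s,a)\le1$. A state is covered if all its pairs are. Let $\widehat\pi$ be greedy with respect to $\langle\varphi_h,\widehat\theta_h\rangle$.

**Algorithm 1.** Start with an empty stack and repeat the following round.

1. If the stack is empty, run $m$ paths of $\widehat\pi$ from $s_1$ and inspect their states at steps $1,\dots,H$.
2. Otherwise, let $(h,s,a)$ be the top entry. Run $m$ paths that take $a$ at $s$ and then follow $\widehat\pi$. Inspect their states at steps $h+1,\dots,H$.
3. If some inspected state is uncovered, push one of its uncovered pairs together with its step.
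4. If all inspected states are covered and the stack is empty, return $\widehat\pi$.
5. If all inspected states are covered and the stack is nonempty, pop $(h,s,a)$. Append $\varphi_h(s,a)$ to $\mathcal C_h$, labelled by the mean return of the $m$ paths.

### 3.2 Theoretical guarantees

Our main result is the following lower bound. In both parts, all MDPs in the family share their states, actions, initial state and features, and the learner may know the family.

**Theorem 1.** *There are universal constants $c,C>0$ such that the following hold for every integer $T\ge2$.*

*(a) Let $d\ge C\log^2T$ and $H\ge C\log T\log d$. There is a family of MDPs satisfying Assumption 1, with deterministic transitions, Bernoulli rewards, at most $60T$ actions and $\Delta_{\mathsf{gap}}\ge1/40$, with the following property. For every learner using at most $T$ samples and*
$$B\le \frac{c\,dH}{\log^3T}$$
*rounds, there is a member on which the output is $\frac25$-optimal with probability at most $0.1$.*

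*(b) Let $d\ge C\log^9T$ and $H\ge C\log^3T\log d$. There is a family of MDPs satisfying Assumption 1, with two actions, deterministic rewards and $\Delta_{\mathsf{gap}}\ge cH/\log^4T$, with the following property. For every learner using at most $T$ samples and*
$$B\le\frac{c\,dH}{\log^{12}T}$$
*rounds, there is a member on which the output is $\frac H{10}$-optimal with probability at most $0.1$.*

**Theorem 2.** *Under Assumption 1, Algorithm 1 stops within $\bar B=O(dH\log(2dH/\Delta))$ rounds and uses*
$$\widetilde O\Big(\frac{d^2H^4}{\Delta^2}+\frac{dH^3}{\varepsilon}\Big)$$
*samples. Its output is $\varepsilon$-optimal with probability at least $1-\delta$.*

**The optimal number of rounds.** For sufficiently large polynomial sample budgets, in the ranges of $d$ and $H$ above, the two theorems agree up to polylogarithmic factors. Saving more rounds is very costly. By part (a), a learner that always uses at most $B$ rounds and succeeds with probability above $0.1$ on all such MDPs needs
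$$\log T\gtrsim\min\big\{(dH/B)^{1/3},\ \sqrt d,\ H/\log d\big\}.$$

**Comparison to a generative model.** The backward method of Du et al. (2020a, Appendix C) uses $H$ rounds and polynomially many samples; Section 5.2 recalls why. Now take $T$ polynomial in $d$, and $H$ a sufficiently large multiple of $\log^2d$. Revisiting then needs $\Omega(d/\log d)=2^{\Omega(\sqrt H)}$ rounds. The learner knows the names and features of the informative states, but it cannot reach them sooner.

**The role of noise.** If rewards and transitions are both deterministic, $O(H^2)$ rounds suffice in every dimension. To find an optimal action at a state $s$ of step $h$, put $S_h=\{s\}$. Given $S_j$, sample at most $d$ pairs from $S_j\times\mathcal A$ whose features span those of the whole set, and let $S_{j+1}$ consist of their successors. Backward substitution gives $Q^\star_j$ exactly on each $S_j\times\mathcal A$. Take an optimal action at $s$ and repeat. Thus reward noise alone raises the number of rounds from dimension-free to nearly linear in $d$, and polynomial parallelism cannot average this noise away.

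## 4 Additional related works

**Limited adaptivity.** For linear MDPs, Huang et al. (2022) proved that $\Omega(dH)$ deployments are necessary if each deployment runs a single deterministic policy. For arbitrary policies their lower bound is $\widetilde\Omega(H)$, and $O(H)$ deployments suffice under a reachability condition (see also Qiao and Wang, 2023). Wang et al. (2021a) proved batch regret lower bounds using adversarial initial states.

The closest earlier result is due to Johnson et al. (2024). They allow arbitrary polynomial batches and obtain an $\Omega(\log\log d)$ lower bound for discounted problems with infinitely many actions and exact feedback. Their model is incomparable with ours. In the present setting, the dependence on $d$ is nearly linear and tight.

**Local simulator access.** Yin et al. (2022) and Mhammedi et al. (2024) give sample-efficient algorithms with revisiting under other structural assumptions. Weisz et al. (2022) separate local from global access when both $Q^\star$ and $V^\star$ are linear. In their local model the features of unseen states are hidden, whereas ours are public.

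**Hard instances with linear $Q^\star$.** Weisz et al. (2021) hide an optimal action among nearly orthogonal vectors and shrink values geometrically, which destroys the gap. Wang et al. (2021b) shrink survival probabilities instead, an effect that revisiting can undo. Weisz et al. (2022) spell out a secret over many steps, with values that are low-degree polynomials. We use all three devices. The new ingredients are a gadget that shrinks only an inherited part of the value while preserving the gap, and the arrangement of these gadgets in a tree.

The round-by-round argument follows the pattern of pointer-chasing and parallel-optimization lower bounds (Nisan and Wigderson, 1993; Nemirovski, 1994). Our two-action gadget writes a quadratic as an average of threshold decisions, an idea familiar from scoring rules (Schervish, 1989).

## 5 Analysis

### 5.1 Main steps for proving Theorem 1

We build a chain of locks in which the key of lock $i+1$ can be measured only behind lock $i$. The chain must be much longer than the horizon, so we fold it into a binary tree.

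**Step 1: a tree of locks forces many rounds.** Consider a binary tree with $n$ internal nodes, called *locks*, each having two children. Number the nodes in in-order (left subtree, node, right subtree) as
$$\text{leaf }0,\ \text{lock }1,\ \text{leaf }1,\ \dots,\ \text{lock }n,\ \text{leaf }n.$$
We always take the right child of the root to be a leaf, so the root is lock $n$.

The *owner* $o(u)$ of a node $u$ is its nearest ancestor that has $u$ in its left subtree. If there is none, set $o(u)=n+1$. Thus the left child of lock $u$ has owner $u$, and its right child has owner $o(u)$.

For $i\ge1$, leaf $i$ is the leftmost leaf of the right subtree of lock $i$. For $i<n$, it is the rightmost leaf of the left subtree of lock $i+1$. Consequently,
$$\text{leaf } i\text{ has owner } i+1,\text{ and for } i\ge1\text{ it lies in the right subtree of lock } i. \tag{1}$$

Let $\mathcal K$ be a finite set of *keys*. Consider MDPs $\mathcal M_{\mathbf w}$ indexed by $\mathbf w=(w_1,\dots,w_{n+1})\in\mathcal K^{n+1}$, with common states and actions. Each state is either *terminal* or belongs to one node, and $s_1$ belongs to the root.

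**Definition 1.** The family is *$(\eta,\varepsilon)$-locked* if the following hold.

- **(L1)** At a terminal state, the law of a sample does not depend on $\mathbf w$, and the next state is terminal.
- **(L2)** At a state of leaf $u$, the law depends only on $w_{o(u)}$, and the next state is terminal or belongs to $u$.
- **(L3)** For each state $s$ of lock $u$ and each action $a$, there are a set $E(s,a)\subseteq\mathcal K$ of size at most $\eta|\mathcal K|$ and a law $P^\circ(s,a)$, neither depending on $\mathbf w$, such that:
  - under $P^\circ(s,a)$, the next state is terminal or belongs to $u$ or its left child;
  - if $w_u\notin E(s,a)$, the law of the sample is within total variation distance $\eta$ of $P^\circ(s,a)$;
  - if $w_u\in E(s,a)$, the law depends only on $w_u$, and the next state is terminal or belongs to the right child of $u$.
- **(L4)** For each policy $\pi$, there is a set $E(\pi)\subseteq\mathcal K$ of size at most $\eta|\mathcal K|$ such that $\pi$ is not $\varepsilon$-optimal whenever $w_n\notin E(\pi)$.

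**Lemma 1.** *Draw $\mathbf w$ uniformly in an $(\eta,\varepsilon)$-locked family. A learner with at most $T$ samples and $B<n$ rounds outputs an $\varepsilon$-optimal policy with probability at most $(2T+1)\eta$.*

The proof is in Section A.1.

**Step 2: locks with low-dimensional values and a gap.** A node is entered with a *stake*, which is a function of its owner's key and determines the optimal value on entry. The state records this function, but not its value at the true key.

If the learner presents the lock's key, the stake passes to the right child. If it keeps guessing wrongly, the inherited stake shrinks geometrically until it is too small to detect. Each wrong guess also adds a fresh term that depends on the lock's own key. These terms preserve the gap, and together they become the stake of the left child. A leaf simply pays out its stake.

Each construction has a *length* $L$. A node of depth $j$, with the root at depth $0$, operates within steps $jL+1,\dots,(j+1)L$. If it is entered earlier, during its parent's steps, it idles until then. We say that the tree *fits* if $(j+1)L\le H/2$ for every depth $j$ that occurs.

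A family has *local dimension $D$* if each node has at most $D$ associated functions $\mathcal K^{n+1}\to\{\pm1\}$ with the following property. For every state $s$ of the node and every action $a$, the map $\mathbf w\mapsto Q^\star(s,a)$ is a linear combination of these functions, with a coefficient vector of Euclidean norm at most $2H$.

**Lemma 2.** *Let $\tau\ge2$ be an integer and $L=\tau$. Every tree that fits carries a $(2^{-\tau},2/5)$-locked family with deterministic transitions, Bernoulli rewards, $2^\tau$ actions, gap at least $1/40$ and local dimension $O(\tau^2)$.*

**Lemma 3.** *Let $\tau\ge8$ be a power of two. For some $L\le96\tau^3$, every tree that fits carries a $(2^{-\tau},H/10)$-locked family with two actions, deterministic rewards, gap at least $H/(2^{12}\tau^4)$ and local dimension $O(\tau^9)$.*

These lemmas are proved in Sections A.2 and A.3.

**Step 3: packing the tree.** Suppose that $d\ge5D$ and $H\ge8L\log_2d$. Let $W$ be the largest power of two with $5WD\le d$, and let $G=\lfloor H/(2L)\rfloor$.

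Below the root, place $\min\{2^{j-1},W\}$ locks at each depth $j=1,\dots,G-2$, all in the root's left subtree. Make all remaining children leaves. This tree fits. Since $G\ge2\log_2W+4$, $G\ge H/(4L)$ and $W>d/(10D)$, we have
$$n\ge W(G-2-\log_2W)\ge\frac{WG}2\ge\frac{dH}{80DL}. \tag{2}$$

At any step, the non-terminal states belong to nodes at two consecutive depths, and hence to at most $4W$ nodes. Give each of these nodes $D$ coordinates, and reserve one more for terminal states. This uses at most $4WD+1\le d$ coordinates; set the others to zero.

On a node's coordinates, let $\theta^\star_h$ equal $2H$ times the values of its associated functions. On the reserved coordinate, let it equal $2H$. For a state of a node, let $\varphi_h(s,a)$ be its coefficient vector divided by $2H$, placed in that node's coordinates. For a terminal state, place $Q_h^\star(s,a)/(2H)$ in the reserved coordinate. By (L1), this number is independent of $\mathbf w$.

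The features therefore do not depend on $\mathbf w$, and Assumption 1 holds.

**Step 4: choosing the parameters.** For part (a), use Lemma 2 with $\tau=\lceil\log_2(30T)\rceil$. Then $DL=O(\log^3T)$ and $2^\tau\le60T$. For part (b), use Lemma 3 with $\tau$ the smallest power of two that is at least $\log_2(30T)$. Then $DL=O(\log^{12}T)$.

For large $C$, the hypotheses of Theorem 1 imply those of Step 3. For small $c$, inequality (2) gives $B<n$. By Lemma 1, the success probability averaged over the family is at most $(2T+1)/(30T)\le0.1$. The same bound therefore holds for some member. ∎

### 5.2 Analysis of Algorithm 1 (proof of Theorem 2)

Call a label *accurate* if it is within $\zeta$ of the corresponding value of $Q^\star$. The following standard facts are proved in Section A.4.

**Lemma 4.** *A list built by appending only uncovered features has length at most $J$. If all labels in such a list $\mathcal C_h$ are accurate, then $\widehat\pi$ takes an optimal action at every covered state of step $h$.*

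**Number of rounds.** Steps increase strictly from the bottom of the stack to the top. While an entry of step $h$ is on the stack, the list $\mathcal C_h$ is unchanged and no other entry of step $h$ is pushed. Each pair pushed at step $h$ is therefore uncovered relative to all pairs pushed there before.

By Lemma 4, there are at most $HJ$ pushes. Every round but the last pushes or pops an entry, so there are at most $\bar B$ rounds. The number of samples is at most $mH\bar B$, which gives the stated bound.

**Correctness.** Condition on the history before a round, and suppose that all labels so far are accurate. Let $\bar\pi$ agree with $\widehat\pi$ at covered states and act optimally elsewhere. By Lemma 4, $\bar\pi$ is optimal. Couple the $m$ paths with $m$ independent paths that use $\bar\pi$ in place of $\widehat\pi$, so that each pair of paths agrees until its first uncovered inspected state.

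If the round stores a label, that label equals the mean return of the $\bar\pi$-paths. By Hoeffding's inequality, the probability of storing an inaccurate label is at most $2e^{-2m\zeta^2/H^2}\le\delta/\bar B$.

If the stack is empty and $\widehat\pi$ is not $\varepsilon$-optimal, the coupling shows that a path meets an uncovered state with probability greater than $\varepsilon/H$. The algorithm then stops with probability at most $e^{-m\varepsilon/H}\le\delta/\bar B$. A union bound over the rounds completes the proof. ∎

With a generative model, one can append uncovered features until every pair is covered, before drawing any sample. Labelling the lists for steps $H,H-1,\dots,1$ takes one round each. The same argument then yields an optimal policy in $H$ rounds, with probability at least $1-\delta$.

## 6 Discussion

Under linear realizability and a gap, both revisiting and a generative model give polynomial sample complexity. They differ by a factor of nearly $d$ in the number of rounds. In our instances, the learner must traverse a tree in order, returning to earlier states each time it learns a key. Repeated backtracking of the kind used by Li et al. (2021) is therefore forced by the problem.

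We have not determined the exact power of $\log T$ in the trade-off, or the behavior for horizons below the polylogarithmic thresholds of Theorem 1. It also remains open whether the lower bound holds with two actions and deterministic transitions simultaneously.

## A Proof of technical lemmas

### A.1 Proof of Lemma 1

We may assume that the learner is defined on every transcript and always respects its budgets. Define an *ideal experiment* with the same learner and the same uniform keys. In round $k$, a sample at a pair $(s,a)$ of lock $u$ follows the true law if $u<k$ and $w_u\in E(s,a)$. Otherwise it follows $P^\circ(s,a)$. Samples at leaves and terminal states follow the true laws. Let $\omega$ collect all randomness other than the keys.

**What the ideal experiment reveals.** By (L1)–(L3), no state in the right subtree of a lock $u\ge k$ is visited during rounds $1,\dots,k$. By (1), every leaf visited in these rounds has index at most $k-1$, and hence owner at most $k$. Induction on $k$ now gives two facts.

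1. The pairs sampled at locks in round $k$ are determined by $(w_1,\dots,w_{k-1},\omega)$.
2. The transcript of rounds $1,\dots,k$ is determined by $(w_1,\dots,w_k,\omega)$.

Indeed, the paths of round $k$ are chosen from the earlier transcript. Samples at locks in this round use only $w_1,\dots,w_{k-1}$, and a path never returns to a lock after reaching a leaf. This proves the first fact. Samples at leaves use only $w_1,\dots,w_k$, which proves the second.

**Comparison with the real experiment.** Call a sample in round $k$ *lucky* if it is taken at a pair $(s,a)$ of a lock $u\ge k$ with $w_u\in E(s,a)$. By the first fact and the independence of the keys, the expected number of lucky samples in the ideal experiment is at most $T\eta$.

At any sample that is not lucky, the real and ideal laws are within total variation distance $\eta$. Couple the two experiments sample by sample until they first disagree. They disagree with probability at most $2T\eta$.

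Since $B<n$, the second fact shows that the ideal output is independent of $w_n$. By (L4), it is $\varepsilon$-optimal in $\mathcal M_{\mathbf w}$ with probability at most $\eta$. Adding the two bounds proves the lemma. ∎

### A.2 Proof of Lemma 2

**Conventions for both constructions.** States record their node and step. The state space is the smallest set that contains $s_1$ and is closed under the transitions of all members of the family. It is finite. At a step other than its own, a state behaves like a fixed terminal state. All actions have the same effect at idle states, leaf states and terminal states.

Every transition preserves the bounds stated below, whatever the keys are. The verification therefore covers every state in every member. Within a node $u$, we write $w'=w_{o(u)}$ and, if $u$ is a lock, $w=w_u$.

**Construction.** Let $\mathcal K=\mathcal A=[2^\tau]$ and $p=256\tau$. Choose vectors $v_a\in\{\pm p^{-1/2}\}^p$ with
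$$|\langle v_a,v_{a'}\rangle|\le1/8\qquad\text{for all }a\ne a'.$$
They exist because, by Hoeffding's inequality and a union bound, random signs fail with probability at most $4^\tau e^{-p/128}<1$.

Each reward is Bernoulli with mean $\frac12+\frac\beta8$, where $\beta\in[-4,4]$ is called the *bonus*. Idle and terminal states have bonus $0$. A stake is a function $\langle y,v_{w'}\rangle$, recorded by a vector $y$ with $\|y\|_2\le2$. The root has stake $y=0$. A leaf pays the bonus $\langle y,v_{w'}\rangle$ and moves to the terminal state.

The operating states of a lock are tuples $s=(i,z,\alpha,y)$, where $i\in[\tau]$ is a counter, $z$ is the previous action and $\alpha\in\mathbb R$. A lock with stake $y$ starts at $(1,\varnothing,0,y)$. Let $c_1=4$, and $c_i=1$ for $i\ge2$. For an action $a$, put
$$\kappa=\begin{cases}1,&i=1,\\ \langle v_z,v_a\rangle\,\mathbf 1\{a\ne z\},&i\ge2,\end{cases}\qquad\alpha^+=c_i+\kappa\alpha,\qquad y^+=\kappa y .$$
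The action has the following effect.

| Case | Bonus | Next state |
|---|---|---|
| $a=w$ | $\kappa\alpha$ | right child, with stake $y^+$ |
| $a\ne w$, $i<\tau$ | $-c_i$ | $(i+1,a,\alpha^+,y^+)$ |
| $a\ne w$, $i=\tau$ | $-c_i+\langle y^+,v_{w'}\rangle\langle v_a,v_w\rangle$ | left child, with stake $\alpha^+v_a$ |

For $i=1$, we have $\alpha^+=4$ and $\|y^+\|_2\le2$. For $i\ge2$, induction gives $|\alpha|+\|y\|_2\le6$, and therefore
$$|\alpha^+-1|+\|y^+\|_2\le3/4 .$$
Hence all stakes have norm at most $2$ and all bonuses lie in $[-4,4]$. Moreover, $\mu_a:=\alpha^++\langle y^+,v_{w'}\rangle$ satisfies
$$\mu_a=4+\langle y,v_{w'}\rangle\ge2\quad(i=1),\qquad \tfrac14\le\mu_a\le\tfrac74\quad(i\ge2). \tag{3}$$

**Optimal values.** We claim that the optimal total bonus from $(s,a)$ is
$$f(s,a)=-c_i+\mu_a\langle v_a,v_w\rangle, \tag{4}$$
and that on entry to any node the optimal total bonus is $\langle y,v_{w'}\rangle$.

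First, $a=w$ maximizes (4). For $i=1$, its advantage over any other action is at least $2\cdot\frac78$. For $i\ge2$, write $X=\alpha+\langle y,v_{w'}\rangle$, so that $|\mu_a-1|\le|X|/8$. The advantage is then at least
$$\Big(1-\frac{|X|}8\Big)-\frac18\Big(1+\frac{|X|}8\Big)\ge\frac1{32}, \tag{5}$$
since $|X|\le6$.

It follows that $\max_af(s,a)=\langle y,v_{w'}\rangle$ when $i=1$. When $i\ge2$ and $z\ne w$, the maximum is $X\langle v_z,v_w\rangle$. For the three rows of the table, the bonus plus the claimed next value is, respectively,
$$\kappa\alpha+\langle y^+,v_{w'}\rangle,\qquad -c_i+\mu_a\langle v_a,v_w\rangle,\qquad -c_i+\langle y^+,v_{w'}\rangle\langle v_a,v_w\rangle+\alpha^+\langle v_a,v_w\rangle .$$
Each expression equals (4). Backward induction proves the claim, and so
$$Q_h^\star(s,a)=\frac{H-h+1}2+\frac{f(s,a)}8 .$$

**The gap.** Inequality (5) already gives a constant gap. To obtain the stated constant, take the vectors more nearly orthogonal: replace $p$ by $1024\tau$ and require $|\langle v_a,v_{a'}\rangle|\le1/16$. Random signs now fail with probability at most $4^\tau e^{-p/512}<1$, and every bound above remains valid.

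For $i\ge2$ we then have $|\mu_a-1|\le3/8$, so the advantage in (5) improves to $\frac58-\frac{11}{128}>\frac12$. The gap is thus at least $1/16>1/40$. We use these vectors from now on.

**Local dimension.** Take the $(p+1)^2$ products of an entry of $(1,\sqrt p\,v_w)$ with an entry of $(1,\sqrt p\,v_{w'})$. A leaf needs only the entries of the second vector. These functions take values in $\{\pm1\}$. By (4), and by the formula for the entry value at idle and leaf states, they represent $Q^\star$ with coefficient norm at most $H/2+(4+6)/8\le2H$.

**The family is locked.** Conditions (L1) and (L2) are immediate. For (L3), take $E(s,a)=\{a\}$ at operating states and $E(s,a)=\emptyset$ at idle states. At an operating state, let $P^\circ$ use the bonus $-c_i$ and the next state from the second or third row. For $a\ne w$, the true law differs from $P^\circ$ only when $i=\tau$. In that case $\|y^+\|_2\le2\cdot8^{-(\tau-1)}$, so the Bernoulli means differ by at most $2\cdot8^{-\tau-1}\le2^{-\tau}$.

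At $s_1$ we have $\mu_a=4$. Any first action other than $w_n$ therefore loses at least $\frac18\cdot4\cdot\frac78>\frac25$. This gives (L4) with $E(\pi)=\{\pi_1(s_1)\}$. ∎

### A.3 Proof of Lemma 3

We keep the conventions of Section A.2. The learner now enters a guess one bit at a time, and then answers a random yes/no question about its quality.

**Keys and stakes.** Set
$$p=16\tau^2,\qquad q=2^b=128\tau,\qquad\rho=\frac\tau p=\frac1{16\tau},\qquad\ell=\lceil\tau/b\rceil,\qquad L=\ell(pb+1).$$
Since $b\le2\tau$, we have $L\le2p(\tau+b)\le96\tau^3$.

A key is a binary string consisting of $p$ blocks of $b$ bits. For a string $x$ of length at most $pb$, let $t_x=t_x(w)$ count the blocks in which no bit of $x$ disagrees with $w$. Blocks that $x$ has not reached are counted, so $t_\varnothing=p$. For $|x|<pb$,
$$\max\{t_{x0},t_{x1}\}=t_x,\qquad\min\{t_{x0},t_{x1}\}\ge t_x-1 . \tag{6}$$
For $|x|=pb$ and a uniform key,
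$$\mathbb P(t_x>\tau)\le\binom p\tau q^{-\tau}\le(e/8)^\tau\le2^{-\tau}. \tag{7}$$

Call a function $Y(w',w)$ *admissible* if $\|Y\|_\infty\le\rho$ and $Y$ is a sum of functions of single blocks. A stake is an admissible function of the owner's key alone. The root has stake $0$.

There are two absorbing terminal states, *win* and *lose*. The state *win* pays $1$ in each of the last $\bar H=\lceil H/2\rceil$ steps, and all other rewards are zero. Since the tree fits, the value of a non-terminal state is $\bar H$ times its optimal winning probability. A leaf with stake $Y$ wins with probability $\frac12+Y(w')$ and loses otherwise.

**Construction.** A lock has $\ell$ phases, each of $pb+1$ steps. Phase $i$ has *guess states* $(i,Y,x)$ with $|x|<pb$, and *question states* $(i,Y,x,j)$ with $|x|=pb$ and $j\in[\tau]$. Here $Y$ is an admissible function. A lock with stake $Y$ starts at $(1,Y,\varnothing)$.

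For a question state, define the function
$$Y^+=\frac\rho p\Big(t_x-j+\frac12+(4j-2)Y\Big). \tag{8}$$
Because $|(4j-2)Y|\le\frac14$, for all keys we have
$$Y^+>0\iff t_x\ge j,\qquad\qquad\frac\rho{4p}\le|Y^+|\le\rho . \tag{9}$$
Since $t_x$ is a sum of functions of single blocks, $Y^+$ is admissible.

The transitions are as follows. Functions that appear in probabilities are evaluated at the true keys, and all unassigned probability goes to *lose*.

1. At a guess state with $|xa|<pb$, action $a\in\{0,1\}$ leads to $(i,Y,xa)$.
2. If $|xa|=pb$ and $t_{xa}\le\tau$, it leads to $(i,Y,xa,j)$ with $j$ uniform in $[\tau]$.
3. If $|xa|=pb$ and $t_{xa}>\tau$, put $\gamma=(t_{xa}/p)^2$. The process enters the right child with stake $Y(\cdot,w)$ with probability $\gamma$, and wins with probability $(1-\gamma)/4$.
4. At a question state, action $0$ wins with probability $\frac14$.
5. If $i<\ell$, action $1$ leads to $(i+1,Y^+,\varnothing)$ with probability $\frac12$.
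6. If $i=\ell$, define $Z(\cdot)=\min_{w'\in\mathcal K}Y^+(w',\cdot)$. Action $1$ enters the left child with stake $Z$ with probability $\frac12$, and wins with probability $(Y^+-Z)/2$.

An admissible function has the form $g(w')+z(w)$, with $g$ and $z$ sums over blocks. Hence $Y(\cdot,w)$ and $Z$ are valid stakes.

The oscillation $\max g-\min g$ is at most $2\rho$ on entry to a lock. By (8), each phase multiplies it by at most $4\tau\rho/p=1/(4p)\le1/q$. In rule 6 we therefore have
$$0\le Y^+-Z\le2\rho q^{-\ell}\le2^{-\tau}. \tag{10}$$
In particular, all the transition probabilities are valid.

**Optimal values.** We claim that $Q^\star=\bar Hf$, where
$$f\big((i,Y,x),a\big)=\frac14+\frac{t_{xa}^2}{p^2}\Big(\frac14+Y\Big),\qquad f\big((i,Y,x,j),a\big)=\frac14+\frac a2\,Y^+ . \tag{11}$$
We also claim that the optimal winning probability on entry to any node with stake $Y$ is $\frac12+Y$.

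By (6) and $\frac14+Y>0$, the maximum of $f$ at a guess state is $\frac14+(t_x/p)^2(\frac14+Y)$. For $x=\varnothing$ this equals $\frac12+Y$. The Bellman equation follows at once for rules 1, 4 and 5. For rules 3 and 6, it is given by the identities
$$\gamma\Big(\frac12+Y\Big)+\frac{1-\gamma}4=\frac14+\gamma\Big(\frac14+Y\Big),\qquad\frac12\Big(\frac12+Z\Big)+\frac{Y^+-Z}2=\frac14+\frac{Y^+}2 .$$

For rule 2, let $t=t_{xa}\le\tau$. By (9), action $1$ is optimal at question $j$ exactly when $j\le t$. The expected next value is therefore
$$\frac14+\frac\rho{2p\tau}\sum_{j=1}^t\Big(t-j+\frac12+(4j-2)Y\Big)=\frac14+\frac1{2p^2}\Big(\frac{t^2}2+2t^2Y\Big),$$
which agrees with (11). Backward induction proves both claims.

**The gap.** At a guess state, the two values of $f$ are equal or differ by at least $(\frac14-\rho)/p^2\ge1/(8p^2)$. At a question state, (9) shows that they differ by at least $\rho/(8p)\ge1/(8p^2)$. Hence
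$$\Delta_{\mathsf{gap}}\ge\frac{\bar H}{8p^2}\ge\frac H{2^{12}\tau^4}.$$

**Local dimension.** Each function in (11), and each entry value $\frac12+Y$, is a sum of functions of at most three of the $2p$ blocks of $(w',w)$. Its Fourier expansion on the Boolean cube thus lies in a fixed set of at most $(2pq)^3=O(\tau^9)$ characters. These functions take values in $[0,1]$ for all keys. By Parseval's identity, the coefficient vector of $Q^\star$ has norm at most $\bar H\le2H$.

**The family is locked.** Conditions (L1) and (L2) are immediate. For an action that completes a guess $x$, let $E(s,a)=\{w:t_x(w)>\tau\}$, and let $P^\circ$ be the law in rule 2. This set is small enough by (7), and the law in rule 3 depends only on $w$.

For all other pairs of a lock, take $E(s,a)=\emptyset$. Their laws are independent of the keys, except in rule 6. There, let $P^\circ$ replace *win* by *lose*, which changes the law by at most $2^{-\tau}$ in view of (10). This proves (L3).

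Finally, $V_1^\star(s_1)=\bar H/2$. A policy $\pi$ determines the first complete guess $x$ at the root, independently of the keys. If $t_x(w_n)\le\tau$, then (11) gives $V_1^\pi(s_1)\le\bar H(1+\rho^2)/4$. The loss then exceeds $\bar H/5\ge H/10$. Together with (7), this proves (L4). ∎

### A.4 Proof of Lemma 4

Appending an uncovered feature more than doubles $\det\Lambda_h$. For a list of length $N$, the AM–GM inequality therefore gives $2^N\lambda^d\le(\lambda+N/d)^d$. If $x=N/d\ge1$, then
$$2^x\le1+\frac x\lambda\le\frac{2x}\lambda\le\frac4\lambda\,2^{x/2},$$
so $N\le2d\log_2(4/\lambda)\le J$. If $x<1$, then $N<d\le J$.

Let $\Phi$ have the listed features as columns, and let $e$ be the vector of label errors. Then $\widehat\theta_h-\theta_h^\star=\Lambda_h^{-1}(\Phi e-\lambda\theta_h^\star)$. We have $\|\Lambda_h^{-1/2}\Phi\|\le1$ and $\|\Lambda_h^{-1/2}\|\le\lambda^{-1/2}$. For a covered feature $\varphi$, it follows that
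$$|\langle\varphi,\widehat\theta_h-\theta_h^\star\rangle|\le\|e\|_2+\sqrt\lambda\,\|\theta_h^\star\|_2\le\frac\Delta5+\frac\Delta4<\frac\Delta2 .$$
At a covered state, the greedy action thus loses less than $\Delta\le\Delta_{\mathsf{gap}}$, so it is optimal. ∎
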